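\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\dd}{\mathbb{D}_c}
\newcommand{\xx}{\mathcal{X}}
\newcommand{\ec}{\mathcal{E}}
\newcommand{\dc}{\mathcal{D}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Log}{Log}

\begin{document}

\title{Universal Consistency of Expansive Hyperbolic Deep Convolutional Neural Networks in Every Dimension, with a Sharp Depth Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ghosh, Bose and Das introduced expansive convolutional networks on the Poincar\'e Disc. They stated a universal consistency theorem for one-dimensional convolution and left higher dimensions open. We prove strong universal consistency for convolution in every dimension $q$ and for every filter size. This includes filters with a single entry, for which the Euclidean network is only an additive model. Let $m$ be the sample size, $L$ the depth and $B$ the truncation level. For expansive networks whose weights and hyperbolic radii obey a logarithmic budget, and $L\ge\log m$, all truncated empirical risk minimizers are consistent if and only if $B^2L^{q+2}\log L/m\to0$. At a suitable depth they attain the minimax rate for every H\"older exponent, with no logarithmic loss. With no budget at all, we prove consistency under a stronger depth condition. The constructions use the failure of right cancellation for M\"obius addition, which lets the biases alone mix all coordinates.
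\end{abstract}

\section{Introduction}
A Deep Convolutional Neural Network (DCNN) with one channel repeats the operation $h\mapsto\sigma(w\ast h+b)$. Here $w=(w_0,\dots,w_s)$ is a filter, $b$ is a bias vector and $\sigma(t)=\max\{0,t\}$ acts componentwise. The convolution is \textit{expansive} if zero padding lengthens the signal by $s$ at each layer. For inputs in $\rr^d$ and $2\le s\le d$, such networks are universal approximators \cite{zhou}, and truncated empirical risk minimization over them is strongly universally consistent \cite{lin}.

Ghosh, Bose and Das \cite{gbd} moved this architecture to the Poincar\'e Disc of curvature $-c$, where the bias is applied by M\"obius addition. They call the result an expansive Hyperbolic DCNN (eHDCNN). Their main theorem \cite[Theorem 11]{gbd} concerns one-dimensional convolution with $2\le s\le d$, depth $L_m\to\infty$ and truncation radius $M_m\to1/\sqrt c$. Put $B_m=c^{-1/2}\tanh^{-1}(\sqrt cM_m)$. The theorem asserts strong universal consistency when, for some $\vartheta\in(0,1/2)$,
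\begin{equation}\label{eq:old}
\frac{B_m^2}{m^{\vartheta}}\to0,\qquad
\frac{B_m^4L_m^2(L_m+d)\log L_m\,\log(B_mm)}{m^{1-2\vartheta}}\to0 .
\end{equation}
The argument depends on factoring a long filter into short ones, so convolution in two or more dimensions is left open \cite[Remark 14]{gbd}. It also applies Euclidean approximation and covering bounds to the hyperbolic network. Section \ref{sec:ex} explains why that step needs a separate proof. We work directly with the M\"obius layers and use no factorization.

\vspace{5pt}\noindent
\textbf{Contribution} Our results hold for every $c>0$.
\begin{itemize}
\item We prove strong universal consistency for every convolution dimension $q\ge1$ and every $s\ge0$, except when $s=0$ and $d=1$, where it is false (Theorem \ref{thm:main}). This answers the question in \cite{gbd}. The theorem covers unrestricted parameters as well as parameters subject to a size budget.
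\item We remove the power loss $m^{2\vartheta}$ from \eqref{eq:old} and lower $B_m^4$ to $B_m^2$ for budgets of order $L_m\log L_m$. For $s\ge1$ and $L_m\ge\log m$, the resulting condition $B_m^2L_m^{q+2}\log L_m/m\to0$ is also necessary (Theorem \ref{thm:sharp}).
\item For bounded responses we obtain the minimax rate $m^{-2\alpha/(2\alpha+d)}$ for every smoothness $\alpha>0$ and every input distribution (Theorem \ref{thm:rate}).
\end{itemize}
One case is not settled. With no budget, our depth range for $q=1$ is smaller than the one asserted in \eqref{eq:old}; see Remark \ref{rem:gap}. The paper is theoretical, and the proofs are in the Appendix.

\section{A Motivating Example}\label{sec:ex}
\noindent
\textbf{Setup} Take $c=1$, $d=2$ and $s=0$, so that every filter is a scalar. Let $\xi=\log_0^1(x)$ be uniform on $[-1,1]^2$ and let the target be $\xi_1\xi_2$. A Euclidean network with input $\xi$ computes a function $\varphi_1(\xi_1)+\varphi_2(\xi_2)$. Such a function is orthogonal to the target, so its squared error is at least $1/9$ at every depth.

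\vspace{5pt}\noindent
\textbf{Observation} Adding a M\"obius bias $p$ and then its negative does not restore the input:
\[
(h\oplus_1p)\oplus_1(-p)=\frac{(1+\|p\|^2)h-2\langle p,h\rangle p}{1-\|p\|^2}+O(\|h\|^2).
\]
The rank-one term couples the coordinates, and we will show that it suffices to learn every target. Thus an eHDCNN is not a Euclidean DCNN composed with $\log_0^c$, which is how it is treated in Lemmas 16 and 19 of \cite{gbd}.

The estimator in \cite[Theorem 11]{gbd} also needs a correction. As printed, it is bounded by $M_m<1/\sqrt c$ but is compared with $\log_0^c(y)$. If $\log_0^c(y)\equiv2/\sqrt c$, its excess risk never falls below $1/c$. We therefore apply $\log_0^c$ to the prediction as well as to the response.

\section{Related Works}
\subsection*{Hyperbolic Neural Networks}
M\"obius layers are due to Ganea et al.\ \cite{gan}, and convolutional variants appear in \cite{shim}. The universality theorem of Kratsios and Papon \cite{kp} treats a fully connected Euclidean network placed between a logarithmic and an exponential map. The survey \cite{alv} notes that a bias applied on the manifold generally prevents a reduction to this form. Finite sample complexity for a fixed architecture follows from o-minimality \cite{omin}. We know of no consistency theorem for growing eHDCNNs other than the one stated in \cite{gbd}.

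\subsection*{Statistical Theory of Convolutional Networks}
The closest Euclidean result is that of Lin et al.\ \cite{lin}, extended to pooling in \cite{han}. Universality for multidimensional convolution with several channels is studied in \cite{hk}. Yang, Feng and Zhou \cite{yfz} obtain minimax rates up to logarithms for multichannel networks when $\alpha<(d+3)/2$. Ou and B\"olcskei \cite{ob} remove the logarithms for fully connected networks and Lipschitz targets.

\subsection*{Capacity Bounds and Constructions}
We borrow several techniques. The bound for unrestricted parameters follows the method of Karpinski and Macintyre \cite{km}. Treating neurons as registers and linearizing at a small scale are used by Kidger and Lyons \cite{kl}. Collapsing half-spaces to save width is due to Kim, Min and Park \cite{kmp}. Our table lookup is the bit extraction method of \cite{bhlm,yar18,syz}, the squaring routine is from \cite{yar17}, and the multiscale quantization is in the spirit of \cite{sie}. The new ingredient is Lemma \ref{lem:loop}, which makes these operations available through M\"obius biases.

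\section{Preliminaries}
\noindent
\textbf{Poincar\'e Disc Model} Let $\dd^n=\{u\in\rr^n:c\|u\|^2<1\}$. M\"obius addition is
\[
u\oplus_cv=\frac{(1+2c\langle u,v\rangle+c\|v\|^2)u+(1-c\|u\|^2)v}{D(u,v)},\qquad
D(u,v)=1+2c\langle u,v\rangle+c^2\|u\|^2\|v\|^2 .
\]
The coefficients of $u$ and $v$ are positive, and
\begin{equation}\label{eq:mob}
(1-c\|u\|\|v\|)^2\le D\le(1+c\|u\|\|v\|)^2,\qquad
1-c\|u\oplus_cv\|^2=\frac{(1-c\|u\|^2)(1-c\|v\|^2)}{D}.
\end{equation}

\vspace{5pt}\noindent
\textbf{Exponential \& Logarithmic Maps} The map $\exp_0^c(u)=\tanh(\sqrt c\|u\|)\,u/(\sqrt c\|u\|)$ is a real analytic diffeomorphism from $\rr^n$ onto $\dd^n$, with inverse $\log_0^c$. For $c=1$ we write $\Exp$, $\Log$ and $\oplus$.

\vspace{5pt}\noindent
\textbf{Concentration and Counting} Let $\mathcal N_p(\epsilon,\mathcal F,x_1^m)$ be the $\epsilon$-covering number of $\mathcal F$ in the empirical $L^p$ norm on $x_1,\dots,x_m$. We quote three results.
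\begin{enumerate}
\item[(F1)] \cite[Theorem 11.4]{gkkw}. Suppose the response and all $f\in\mathcal F$ take values in $[-1,1]$. Let $e(f)$ be the squared-loss risk of $f$ minus that of the regression function, and let $e_m(f)$ be the same difference on $m$ i.i.d.\ samples. For $\gamma,\beta>0$,
\[
\mathbb P\{\exists f\in\mathcal F:\ e(f)\ge2e_m(f)+\gamma+\beta\}\le14\sup_{x_1^m}\mathcal N_1(\beta/40,\mathcal F,x_1^m)\,e^{-\gamma m/2568}.
\]
\item[(F2)] Warren's lemma \cite[Chapter 7]{ab}. Let $Z_1,\dots,Z_J$ be the zero sets of smooth functions on $\rr^W$. Suppose every subfamily has independent gradients at its common zeros. Then the number of connected components of $\rr^W\setminus\bigcup_jZ_j$ is at most the sum, over all $I\subseteq\{1,\dots,J\}$ with $|I|\le W$, of the number of components of $\bigcap_{j\in I}Z_j$.
\item[(F3)] Khovanskii's bound \cite[Corollary 3.3]{gv}. Consider finitely many polynomials of degree at most $5$ in $N$ real variables and the exponentials of $p$ of these variables. Their common zero set has at most $2^{p^2+1}(10N)^{N+p}$ connected components.
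\end{enumerate}

\section{Proposed Method}
Fix integers $q\ge1$, $s\ge0$ and $d_1,\dots,d_q\ge1$. Put
\[
\Lambda_k=\prod_{i=1}^q\{1,\dots,d_i+ks\},\qquad n_k=|\Lambda_k|,\qquad d=n_0 .
\]
A filter $w$ is a real array supported in $\{0,\dots,s\}^q$. It maps $v\in\rr^{\Lambda_{k-1}}$ to $w\ast v\in\rr^{\Lambda_k}$, where $(w\ast v)_j=\sum_iw_{j-i}v_i$.

\begin{definition}{\bf eHDCNN with $q$-dimensional convolution.}
Let $\theta=(w_1,b_1,\dots,w_L,b_L,a)$ with $b_k\in\rr^{\Lambda_k}$ and $a\in\rr^{\Lambda_L}$. For $h_0=x\in\dd^d$ set
\[
u_k=w_k\ast\log_0^c(h_{k-1}),\qquad
h_k=\sigma\big(\exp_0^c(u_k)\oplus_c\exp_0^c(b_k)\big),\qquad
f_\theta(x)=a\cdot\log_0^c(h_L).
\]
The network outputs $\exp_0^c(f_\theta(x))\in\dd^1$. We write $\mathcal H_L$ for the set of all $f_\theta$.
\end{definition}

For $q=1$ this is the network of \cite{gbd}. The number $W$ of parameters satisfies $W\asymp L^{q+1}$ if $s\ge1$, and $W\asymp L$ if $s=0$.

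\begin{definition}{\bf Size.}
The size of the network at the input $x$ is
\[
\kappa(\theta,x)=\log(1+\|a\|)+\sum_{k=1}^L\kappa_k,\qquad
\kappa_k=1+\log(1+\|w_k\|_1)+\sqrt c\,\|b_k\|+\sqrt c\,\|u_k(x)\| .
\]
\end{definition}

\begin{remark}
The size can be read off from a forward pass. A layer contributes $O(\log m)$ if its filter is polynomially bounded in $m$ and the points $\exp_0^c(u_k)$ and $\exp_0^c(b_k)$ lie at Euclidean distance at least $m^{-O(1)}$ from the boundary of the disc.
\end{remark}

\section{Theoretical Analyses}
Let $\dc=\{(x_i,y_i)\}_{i=1}^m$ be i.i.d.\ with law $\rho$ on $\xx\times\dd^1$, where $\xx\subset\dd^d$ is compact. Write $Y=\log_0^c(y)$, $f_\rho(x)=\ee[Y|x]$ and
\[
\ec(f)=\ee(f(x)-Y)^2,\qquad\ec_\dc(f)=\frac1m\sum_{i=1}^m(f(x_i)-Y_i)^2,\qquad\kappa_\dc(\theta)=\max_{i\le m}\kappa(\theta,x_i).
\]
Then $\ec(f)-\ec(f_\rho)=\|f-f_\rho\|^2_{L^2(\rho_\xx)}$. Let $\pi_B$ be the projection of $\rr$ onto $[-B,B]$.

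\begin{definition}
Fix depths $L_m$, budgets $K_m\in[L_m,\infty]$ and levels $B_m>0$. A \emph{truncated Empirical Risk Minimizer (ERM)} is a sequence $\hat f_m=\pi_{B_m}f_{\hat\theta_m}$, where $\hat\theta_m$ has depth $L_m$, depends measurably on $\dc$, and satisfies
\[
\kappa_\dc(\hat\theta_m)\le K_m,\qquad
\ec_\dc(f_{\hat\theta_m})\le\inf_{\kappa_\dc(\theta)\le K_m}\ec_\dc(f_\theta)+\frac1m .
\]
It is \emph{strongly universally consistent} if $\ec(\hat f_m)\to\ec(f_\rho)$ almost surely for every compact $\xx$ and every $\rho$ with $\ee Y^2<\infty$.
\end{definition}

The choice $K_m=\infty$ gives unrestricted minimization. Applying $\pi_{B_m}$ to $f_\theta$ is the same as truncating the output in $\dd^1$ at radius $M_m$ and then applying $\log_0^c$. Let $W_m$ be the number of parameters at depth $L_m$.

\begin{theorem}\label{thm:main}
Let $c>0$ and $q\ge1$, and let $s\ge1$ or $d\ge2$. Suppose that $L_m$, $B_m$ and $K_m/L_m$ tend to infinity and
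\begin{equation}\label{eq:new}
\frac{B_m^2\,W_m\big(\min\{K_m,\,W_mL_m^2\}+\log m\big)}{m}\to0 .
\end{equation}
Then every truncated ERM is strongly universally consistent.
\end{theorem}

\begin{theorem}\label{thm:sharp}
Let $c>0$, $q\ge1$, $s\ge1$, $L_m\ge\log m$ and $B_m\to\infty$. If $K_m\asymp L_m\log L_m$, then every truncated ERM is strongly universally consistent if and only if
\begin{equation}\label{eq:sharp}
\frac{B_m^2L_m^{q+2}\log L_m}{m}\to0 .
\end{equation}
If \eqref{eq:sharp} fails, there is a distribution with $y\equiv0$ and a truncated ERM with zero training error whose excess risk does not tend to zero in probability. This also holds for all larger budgets, including $K_m=\infty$.
\end{theorem}

Let $C^\alpha(\rr^d)$ be the H\"older space: the derivatives of order below $\alpha$ are bounded, and those of order $\lceil\alpha\rceil-1$ are H\"older continuous with exponent $\alpha+1-\lceil\alpha\rceil$.

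\begin{theorem}\label{thm:rate}
Let $c>0$, $q\ge1$, $s\ge1$ and $\alpha,A,B>0$. Choose $B_m=B$, $L_m^{q+2}\log L_m\asymp m^{d/(2\alpha+d)}$ and $K_m\asymp L_m\log L_m$. Suppose $|Y|\le B$ and $f_\rho=F\circ\log_0^c$ with $\|F\|_{C^\alpha(\rr^d)}\le A$. Then every truncated ERM satisfies
\[
\ee\big[\ec(\hat f_m)-\ec(f_\rho)\big]\le Cm^{-2\alpha/(2\alpha+d)},
\]
where $C$ is independent of $m$ and uniform over such distributions on $\xx\times\dd^1$.
\end{theorem}

This is the optimal order for H\"older regression \cite{stone}.

\begin{remark}
If $s=0$ and $d=1$, every $f_\theta$ is monotone, so universal consistency fails. Theorem \ref{thm:main} covers all other cases.
\end{remark}

\begin{remark}\label{rem:gap}
Let $q=1$ and $s\ge1$. Condition \eqref{eq:old} implies \eqref{eq:new} with $K_m=L_mm^{2\vartheta}$. Hence the whole depth range of \cite{gbd} is covered by a budget that admits filters of norm $\exp(m^{2\vartheta}/C)$ and points as close as $\exp(-m^{2\vartheta}/C)$ to the boundary, at every layer. An unrestricted minimizer is covered whenever it meets this budget.

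For $K_m=\infty$, condition \eqref{eq:new} reads $B_m^2(L_m^6+L_m^2\log m)/m\to0$, whereas Theorem \ref{thm:sharp} shows that $B_m^2L_m^3\log L_m/m\to0$ is necessary. We do not determine what happens between these conditions.
\end{remark}

Multiplying $x$, $y$ and all biases by $\sqrt c$ turns the network into one of curvature $-1$. It multiplies $f_\theta$ and $Y$ by $\sqrt c$ and preserves $\kappa$. \emph{From now on $c=1$.} Constants $C$ may change from line to line and may depend on $q,s,d_1,\dots,d_q$ and $\xx$.

The proofs have three parts: capacity, concentration and approximation. We begin with capacity.

\begin{lemma}\label{lem:net}
Let $L\le K<\infty$, $B>0$ and $m\ge2$. There is a finite set $\mathcal G$ of measurable functions $\xx\to[-3B,3B]$, with $\log|\mathcal G|\le CW(K+\log m)$, that has the following property. For each $\theta$ there is $g\in\mathcal G$ such that at every $x\in\xx$, either $|g(x)-\pi_Bf_\theta(x)|\le1/m$, or else $g(x)=3B$ and $\kappa(\theta,x)>K$.
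\end{lemma}

\begin{lemma}\label{lem:pfaff}
For $B>0$, $m\ge2$ and all $x_1^m$, we have $\log\mathcal N_\infty\big(B/(20m),\pi_B\mathcal H_L,x_1^m\big)\le CW(WL^2+\log m)$.
\end{lemma}

Let $\ec_B$, $\ec_{B,\dc}$ and $f_B$ denote the risk, the empirical risk and the regression function for the response $\pi_BY$.

\begin{lemma}\label{lem:oracle}
Let $K\in[L,\infty]$. With probability at least $1-m^{-2}$, all $\theta$ with $\kappa_\dc(\theta)\le K$ satisfy
\[
\ec_B(\pi_Bf_\theta)-\ec_B(f_B)\le2\big[\ec_\dc(f_\theta)-\ec_{B,\dc}(f_B)\big]+\frac{C(1+B^2)W(\min\{K,WL^2\}+\log m)}{m}.
\]
\end{lemma}

For approximation we use only \emph{scalar layers}, whose filter is supported at the origin. Number the indices so that $\Lambda_k=\{1,\dots,n_k\}$. A scalar filter multiplies a vector by a number and appends zeros. Scalar layers with biases in $\rr^N$ therefore act on the first $N$ coordinates and keep the rest at zero. An \emph{idle} layer has filter $1$ and bias $0$, and it leaves a nonnegative state unchanged. For a unit vector $v$ put
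\[
S_v(t)=I+(t-1)vv^\top .
\]

\begin{lemma}\label{lem:loop}
There is an absolute constant $C$ for which the following holds. Let $R\ge P\ge2$ and let $v\in\rr^N$ be a unit vector with nonnegative entries. Let $1/P\le t\le21/20$, $0<\lambda\le P$, $\|b\|\le R$ and $0<\epsilon\le R^{-C}$. Then there is a block $\Gamma$ of at most five scalar layers such that
\[
\big\|\Gamma(\epsilon y)-\epsilon\,\sigma(\lambda S_v(t)y+b)\big\|\le R^C\epsilon^2\qquad\text{for all }y\in[0,\infty)^N\text{ with }\|y\|\le R .
\]
On these inputs the block contributes at most $C\log P$ to the size.
\end{lemma}

A \emph{move of magnitude $P\ge2$} on $\rr^N$ is one of the following maps:
\begin{enumerate}
\item[(M1)] $z\mapsto\lambda S_v(t)z+b$, with $v,t,\lambda$ as in Lemma \ref{lem:loop} and $\|b\|_\infty\le P$;
\item[(M2)] applying $\sigma$ to a chosen set of coordinates;
\item[(M3)] setting a chosen set of coordinates to zero.
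\end{enumerate}

\begin{lemma}\label{lem:sim}
Let $k,T,H\ge1$ and $\max\{d,2\}\le N\le\min\{n_k,P\}$. Let $g(x)$ be the first coordinate obtained by applying $T$ moves of magnitude $P$ to $(\Log x,0)\in\rr^N$. For every $L\ge k+10T+16$, each of the following is achieved on $\xx$ by some network of depth $L$ with $\sup_{x\in\xx}\kappa(\theta,x)\le C(L+T\log P+\log H)$:
\begin{enumerate}
\item[(a)] $|f_\theta-g|\le1/H$;
\item[(b)] $f_\theta=0$ wherever $g\le0$, and $f_\theta\ge H$ wherever $g\ge1$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:shear}
On vectors supported in a given set of $r$ coordinates, each of the following maps is a composition of $C(r)$ moves of magnitude $P^C$: a diagonal map with entries in $[1/P,P]$, and a shear $z_j\leftarrow z_j+\gamma z_i$ with $|\gamma|\le P$ and distinct $i,j$ in the set.
\end{lemma}

\begin{lemma}\label{lem:dense}
Let $s\ge1$ or $d\ge2$. Let $\mu$ be a probability measure on $\xx$, $f\in L^2(\mu)$ and $\delta>0$. There are a function $g$ with $\|g-f\|_{L^2(\mu)}\le\delta$ and a constant $C_0$ such that, for all large $L$, $g=f_\theta$ for a network of depth $L$ with $\sup_{x\in\xx}\kappa(\theta,x)\le C_0L$.
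\end{lemma}

These lemmas suffice for Theorem \ref{thm:main}. The other two theorems also use the growing width. A \emph{program of order $n$} has $r\ge\max\{d,2\}$ real registers and returns the first one. Each instruction is either $z_j\leftarrow0$ or
\begin{equation}\label{eq:instr}
z_j\leftarrow z_j+\gamma_0+\gamma_1z_i+\sum_{l=1}^n\beta_l\,\sigma(z_i-\tau_l),\qquad i\ne j .
\end{equation}
Its \emph{magnitude} is the largest absolute value of a coefficient or knot. With one spare register, a program can copy registers or update them in place using a bounded number of instructions.

\begin{lemma}\label{lem:prog}
Let $s\ge1$ and fix $r$ and $A$. There is a constant $C$ such that the following holds for all large $L$. Consider a program with $r$ registers, order $\lfloor(L/4)^q\rfloor$, magnitude at most $L^A$ and $T\le L/C$ instructions. Let $g(x)$ be its output on $(\Log x,0)$. Then (a) and (b) of Lemma \ref{lem:sim} are achieved at depth $L$ with size at most $C(L+T\log L+\log H)$.
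\end{lemma}

\begin{lemma}\label{lem:table}
Let $n\ge4$. Programs of order $n$ with a bounded number of registers can do the following.
\begin{enumerate}
\item[(a)] Given $\eta\in(0,1]$, compute $\lfloor t\rfloor$ for all $t\in[0,2^J)$ with $t-\lfloor t\rfloor\le1-\eta$, using $C(J+1)$ instructions of magnitude at most $2^{J+1}/\eta$.
\item[(b)] Given a string of $N$ bits, map each $i\in\{0,\dots,N-1\}$ to bit $i$, using $C\big(1+\sqrt{N/(n\log n)}+\log N\big)$ instructions of magnitude at most $(nN)^C$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:holder}
Let $s\ge1$ and $\alpha,A,\gamma>0$. There is a constant $C$ such that, for all large $L$, every probability measure $\mu$ on $\xx$ and every $F$ with $\|F\|_{C^\alpha(\rr^d)}\le A$, some network of depth $L$ satisfies
\[
\sup_{x\in\xx}\kappa(\theta,x)\le\gamma L\log L,\qquad\|f_\theta-F\circ\Log\|_{L^2(\mu)}\le C(L^{q+2}\log L)^{-\alpha/d}.
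\]
\end{lemma}

\section{Conclusion \& Future Works}
In an eHDCNN the M\"obius biases can do all the mixing of coordinates, and the convolution is needed only to supply width. This gives universal consistency in every dimension, an exact depth threshold under a logarithmic budget, and minimax rates. The main question left open is the threshold for unrestricted parameters (Remark \ref{rem:gap}). Our results concern empirical risk minimizers and do not address whether gradient methods find them.

\appendix[Proofs]

\begin{proof}[\bf Proof of Lemma \ref{lem:net}]
Put $\Psi(u,b)=\Log\sigma(\Exp u\oplus\Exp b)$ and suppose $\|u\|+\|b\|\le\tau$. By \eqref{eq:mob}, the M\"obius sum has norm at most $\tanh\tau$, and its denominator is at least $(1-\tanh\tau)^2\ge e^{-4\tau}$. The maps $\Exp$ and $\sigma$ are $1$-Lipschitz, and $\Log$ is $e^{2\tau}$-Lipschitz on the ball of radius $\tanh\tau$. On this set, therefore, $\|\Psi\|\le\tau$ and $\Psi$ is $e^{C(1+\tau)}$-Lipschitz.

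Let $\eta=e^{-C_1K}/m$ with $C_1$ large. We claim that if $\kappa(\theta,x)\le K+1$ and $\|\theta-\theta'\|_1\le\eta$, then
\begin{equation}\label{eq:stab}
|f_\theta(x)-f_{\theta'}(x)|\le1/m,\qquad|\kappa(\theta,x)-\kappa(\theta',x)|\le1 .
\end{equation}
Let $\Delta_k=\|\Log h_k-\Log h'_k\|$, so $\Delta_0=0$. Since $\|\Log h_{k-1}\|\le CK$, Young's inequality gives
\[
\|u_k-u'_k\|\le e^{\kappa_k}(\Delta_{k-1}+CK\eta).
\]
If this is at most $1$, the Lipschitz bound with $\tau=\kappa_k+1$ gives $\Delta_k\le e^{C\kappa_k}(\Delta_{k-1}+CK\eta)$. By induction, and because $L\le K$,
\[
\max\{\Delta_k,\|u_k-u_k'\|\}\le CkK\eta\,e^{C(\kappa_1+\dots+\kappa_k)}\le e^{C_2K}\eta ,
\]
where $C_2$ does not depend on $C_1$. Taking $C_1>C_2$ justifies each step of the induction. Moreover $\|a\|\le e^{K+1}$, and each term of $\kappa$ is $1$-Lipschitz in its argument. So \eqref{eq:stab} holds for large $C_1$.

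Take an $\eta$-net of $[-e^K,e^K]^W$ in the $\ell^1$ norm. Since $\log W\le CK$, it can be chosen with at most $\exp(CW(K+\log m))$ points. To each net point $\theta'$ associate the function equal to $\pi_Bf_{\theta'}(x)$ where $\kappa(\theta',x)\le K+1$, and to $3B$ elsewhere. Let $\mathcal G$ consist of these functions and the constant $3B$.

If $\theta$ is outside the cube, then $\kappa(\theta,\cdot)>K$ and the constant works. Otherwise take a net point $\theta'$ within distance $\eta$. Where $\kappa(\theta',x)\le K+1$, apply \eqref{eq:stab} with $\theta$ and $\theta'$ exchanged. Where $\kappa(\theta',x)>K+1$, \eqref{eq:stab} forces $\kappa(\theta,x)>K$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:pfaff}]
A \emph{mask} assigns $0$ or $1$ to each of the at most $W$ neurons. Given a mask, replace each ReLU by multiplication by its mask value. All states stay in the disc, so every pre-activation and the output are analytic functions of $\theta$ on all of $\rr^W$.

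For every mask and every $x_i$, list these pre-activations, together with the output minus each level in $\frac{B}{20m}\mathbb Z\cap[-B,B]$. This gives functions $F_1,\dots,F_J$ with $J\le m2^W(W+40m+1)$. The pattern $(\one\{F_j(\theta)>0\})_j$ determines the true activation mask at each $x_i$, layer by layer. It then determines $\pi_Bf_\theta(x_i)$ to within $B/(20m)$. So it suffices to count patterns.

Choose one parameter vector for each pattern. For small enough $\tau_j>0$, these vectors lie in distinct components of the complement of $\bigcup_j\{F_j=\tau_j\}$. By Sard's theorem we may choose the $\tau_j$ so that (F2) applies to the functions $F_j-\tau_j$.

Consider an intersection of at most $W$ of these level sets. Introduce variables for all intermediate vectors in the corresponding masked networks. The relation $z=\Exp u$, or equivalently $u=\Log z$, holds exactly when there are a real number $r$ and a vector $\nu$ with
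\[
\|\nu\|^2=1,\qquad2u=r\nu,\qquad(e^r+1)z=(e^r-1)\nu .
\]
This includes the case $u=0$. Convolutions, masks and the readout are polynomial relations of degree at most $2$. A M\"obius sum is one of degree $5$ after its positive denominator is cleared. The intersection is thus a projection of a set as in (F3), with $N\le CW^2$ and $p\le(3L+1)W$. Projection does not increase the number of components, and $\log W\le CL$. Hence the intersection has at most $\exp(CW^2L^2)$ components. By (F2) there are at most $(J+1)^W\exp(CW^2L^2)$ patterns.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:oracle}]
We apply (F1) after dividing the functions and the response $\pi_BY$ by $3B$. Take $\beta=1/m$ and $\gamma=CW(\min\{K,WL^2\}+\log m)/m$. If $K\ge WL^2$, use the class $\pi_B\mathcal H_L$ and Lemma \ref{lem:pfaff}. Otherwise use the class $\mathcal G$ of Lemma \ref{lem:net}. For large $C$, with probability at least $1-m^{-2}$, every $g$ in the chosen class satisfies
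\[
\ec_B(g)-\ec_B(f_B)\le2[\ec_{B,\dc}(g)-\ec_{B,\dc}(f_B)]+9B^2(\gamma+\beta).
\]
In the first case take $g=\pi_Bf_\theta$. In the second take the function $g$ associated with $\theta$. Where $g=3B$, its loss is at least $4B^2$, and hence at least the loss of $\pi_Bf_\theta$. At all other points, and at every sample point, $|g-\pi_Bf_\theta|\le1/m$. Therefore
\[
\ec_B(\pi_Bf_\theta)\le\ec_B(g)+\frac{4B+1}m,\qquad\ec_{B,\dc}(g)\le\ec_{B,\dc}(\pi_Bf_\theta)+\frac{4B+1}m .
\]
In both cases $\ec_{B,\dc}(\pi_Bf_\theta)\le\ec_\dc(f_\theta)$, since $\pi_B$ is $1$-Lipschitz.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:loop}]
Put $p_\tau=\tanh(\tau)v$. We move the origin around a closed loop on this line and compute the derivative of the resulting map.

\emph{Two derivatives.} The translation $u\mapsto u\oplus p_\delta$ sends $p_\tau$ to $p_{\tau+\delta}$. With $D=(1+\tanh\tau\tanh\delta)^2$, its derivative at $p_\tau$ multiplies $v$ by $(1-\tanh^2\delta)/D$. It multiplies $v^\perp$ by $(1+2\tanh\tau\tanh\delta+\tanh^2\delta)/D$, because $\|u\|^2$ and $\langle u,v\rangle$ are stationary in those directions. The derivative is therefore a positive multiple of
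\begin{equation}\label{eq:tr}
S_v\Big(\frac{\cosh\tau}{\cosh(\tau+2\delta)}\Big).
\end{equation}
For $\omega,\tau>0$, the dilation $u\mapsto\Exp(\omega\Log u)$ sends $p_\tau$ to $p_{\omega\tau}$. Its factors on $v$ and $v^\perp$ are $\omega\cosh^2\tau/\cosh^2\omega\tau$ and $\tanh\omega\tau/\tanh\tau$. Its derivative is a positive multiple of
\begin{equation}\label{eq:dil}
S_v\Big(\frac{\omega\sinh2\tau}{\sinh2\omega\tau}\Big).
\end{equation}
Note that $S_v(t)S_v(t')=S_v(tt')$.

\emph{The loop for $t\le1$.} Choose $\tau\ge0$ with $\cosh2\tau=1/t$. Use two layers, translating by $p_\tau$ and then by $p_{-\tau}$. The loop is the identity along $v$. By \eqref{eq:tr}, its derivative at $0$ is $t^{-1}S_v(t)$.

\emph{The loop for $t>1$.} Translate by $p_\tau$, dilate by $1/\tau$, and translate four times by $p_{-1/4}$. This takes five layers, and the derivative along $v$ is $1/\tau$. The arguments in \eqref{eq:tr} and \eqref{eq:dil} multiply to
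\[
\frac1{\cosh2\tau}\cdot\frac{\sinh2\tau}{\tau\sinh2}\cdot\frac{\cosh1}{\cosh\frac12}\cdot\frac{\cosh\frac34}{\cosh\frac14}\cdot\cosh\tfrac12\cdot1
=\frac{\tanh2\tau}{2\tau}\cdot\frac{\cosh\frac34}{\sinh1\,\cosh\frac14}.
\]
This exceeds $1.054$ at $\tau=1/10$ and is below $0.52$ at $\tau=1$. Choose $\tau\in[1/10,1]$ at which it equals $t$. The derivative of the loop is then $(\tau t)^{-1}S_v(t)$.

\emph{Scale and bias.} Change the first filter from $1$ to $\lambda t$ in the first loop, and to $\lambda\tau t$ in the second. The last layer translates by $-p$, where $p=p_\tau$ or $p=p_{1/4}$. Replace $-p$ by $-p+(1-\|p\|^2)e$, with $e=\epsilon b$. The derivative of $p\oplus(\cdot)$ at $-p$ is $I/(1-\|p\|^2)$. With its ReLUs omitted, the block is thus a smooth map $\Phi(h,e)$ with
\[
\Phi(0,0)=0,\qquad D\Phi(0,0)[h,e]=\lambda S_v(t)h+e .
\]
The second derivatives of $\Phi$ are at most $P^C$ on a ball of radius $P^{-C}$. For the second loop this holds because the first filter is at most $2P$ and all other base points and parameters lie in fixed compact sets. For the first loop, $\Phi$ consists of a dilation near the origin and two M\"obius sums, whose denominators at the base point are $1$ and $\cosh^{-4}\tau\ge P^{-2}$. The constants do not depend on $N$, since the computation stays in the span of $v,y,b$. Taylor's theorem gives
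\[
\|\Phi(\epsilon y,\epsilon b)-\epsilon(\lambda S_v(t)y+b)\|\le R^C\epsilon^2 .
\]

\emph{The ReLUs.} For $h=\epsilon y\ge0$, each intermediate layer produces a point $A_1h+A_2v$ with $A_1>0$. In the first loop $A_2\ge0$, because both M\"obius coefficients are positive. In the second, $A_1\le CP$ and the point lies within $CP\|h\|$ of some $p_{\tau'}$ with $\tau'\ge1/10$, so $A_2>0$. All intermediate points are therefore nonnegative, and $\Gamma=\sigma\circ\Phi$. The estimate follows because $\sigma$ is $1$-Lipschitz and positively homogeneous.

Finally, the filters are at most $CP$, and all $\|u_k\|$ and $\|b_k\|$ are at most $\tau+2\le C\log P$. This gives the size bound.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:sim}]
Append a move that sets the second coordinate to zero. Choose $R=P^{CT}$ bounding the norm of every intermediate vector $z$ for $x\in\xx$. Encode $z$ as $y=z+R\one\ge0$.

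In this encoding, (M1) is a map $y\mapsto\sigma(\lambda S_v(t)y+b')$ with $\|b'\|\le5P^2R$. For a coordinate set $I$, (M2) is $y\mapsto\sigma(y-R\one_I)$ followed by $y\mapsto\sigma(y+R\one_I)$. The move (M3) is the same, with $2R$ in the first step.

The first layer has filter $\epsilon$ and bias $\epsilon R$ on the first $d$ coordinates. Its output is $\epsilon(\Log x+R\one,0)+O(\epsilon^2R^2)$. Use idle layers up to layer $k$, and then add $R$ to coordinates $d+1,\dots,N$ of $y$. In total we need at most $2T+3$ maps of the form in Lemma \ref{lem:loop}. Apply that lemma with $5P^2R$ in place of $R$.

Each ideal map is $2P$-Lipschitz. If the actual state divided by $\epsilon$ has error $\Delta\le1$, the error after the next block is at most $2P\Delta+(5P^2R)^C\epsilon$. Take $\epsilon=P^{-C'T}/H$ with $C'$ large. Then all errors stay below $1/(8H)$, and the final state $h$ satisfies $\|\Log h-h\|\le\|h\|^3\le\epsilon/(8H)$. Pad with idle layers, each of size at most $3$.

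For (a), take $a=(e_1-e_2)/\epsilon$. For (b), let the last layer have filter $1$ and bias $-\epsilon(R+\frac12)e_1$. Its first pre-activation is within $\epsilon/4$ of $\epsilon(g(x)-\frac12)$. The first coordinate of $\Log h_L$ is then zero where $g\le0$ and at least $\epsilon/4$ where $g\ge1$. Take $a=4He_1/\epsilon$. In both cases $\log(1+\|a\|)\le C(T\log P+\log H)$, which gives the size bound.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:shear}]
The diagonal map with entries $\omega_i$ equals $P\prod_iS_{e_i}(\omega_i/P)$. Let $v=(e_i+e_j)/\sqrt2$ and $|\eta|\le1/50$. Then $S_v(\frac{1+\eta}{1-\eta})$ is a move, and on the coordinates $(z_j,z_i)$ it is a positive multiple of $\big(\begin{smallmatrix}1&\eta\\\eta&1\end{smallmatrix}\big)$. Now
\[
\begin{pmatrix}1&-2\eta\\-2\eta&1\end{pmatrix}\begin{pmatrix}1&0\\0&2\end{pmatrix}\begin{pmatrix}1&\eta\\\eta&1\end{pmatrix}=\begin{pmatrix}1-4\eta^2&-3\eta\\0&2-2\eta^2\end{pmatrix}.
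\]
Taking $\eta=\pm1/100$ and normalizing the diagonal gives one shear of each sign. Conjugating by diagonal maps gives all coefficients with absolute value in $[P,3P]$. A coefficient $|\gamma|\le P$ is the sum of two of these, namely $\gamma+2P$ and $-2P$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:dense}]
Let $N=\max\{d,2\}$, so $N\le n_1$. We first show that, on a bounded set, finitely many moves realize the \emph{sweep}
\[
(z_i,z_j)\mapsto(0,\,z_j+\varphi(z_i))
\]
for any continuous piecewise linear $\varphi$. Suppose $z_i\in[\tau_0,\tau_p]$ and $\varphi$ has slope $\gamma_l$ on $[\tau_{l-1},\tau_l]$. For $l=1,\dots,p$ perform
\[
z_j\leftarrow z_j+\gamma_lz_i,\qquad z_i\leftarrow\max\{z_i,\tau_l\},\qquad z_j\leftarrow z_j-\gamma_lz_i .
\]
These steps are available by Lemma \ref{lem:shear}, (M1) and (M2). They raise $z_i$ from its initial value $t$ to $\tau_p$, and add $-\int_t^{\tau_p}\varphi'=\varphi(t)-\varphi(\tau_p)$ to $z_j$. A translation completes the sweep.

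One move places $(\Log x,0)$ in $[0,1]^N$. Since continuous functions are dense, we may assume that $f$ is a continuous function on this cube. Cut $[0,1]$ into short intervals at points that are not atoms of any coordinate marginal, and remove small open neighbourhoods of the cuts. Products of the remaining closed intervals form boxes on which $f$ is nearly constant. Their union has measure as close to $1$ as we wish.

Sweep coordinate $1$ into $2$, then $2$ into $3$, and so on. Suppose that, on the boxes, $z_i$ lies in one of finitely many disjoint closed intervals, which identifies the first $i$ sides of the box. Choose $\varphi$ to map these intervals to distinct even integers. Then $z_{i+1}+\varphi(z_i)$ has the same property for $i+1$. Finally sweep coordinate $N$ into coordinate $1$, which is now zero. Here choose $\varphi$ bounded by $\|f\|_\infty$ and equal, on each interval, to a value of $f$ on the corresponding box.

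The output is bounded by $\|f\|_\infty$ everywhere and is close to $f$ on the boxes. Its $L^2(\mu)$ error can thus be made at most $\delta/2$. Lemma \ref{lem:sim}(a) with $k=1$ gives a network within $\delta/2$ of it. Idle layers extend this network to every larger depth without changing the function, at bounded size per layer.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:prog}]
Let $n=\lfloor(L/4)^q\rfloor$ and $k=\lfloor L/2\rfloor$. For large $L$ we have $n_k\ge(L/2)^q\ge r+1+n$. Use the $r$ registers, one auxiliary coordinate $z_0$ and $n$ scratch coordinates. The last two groups are zero between instructions.

A reset is a move. The affine part of \eqref{eq:instr} is a shear and a translation. Splitting $\beta$ into its positive and negative parts, it remains to add or subtract $\sum_l\beta_l\sigma(z_i-\tau_l)$ for a nonzero $\beta\ge0$. Regard $\beta$ and $\one$ as vectors on the scratch coordinates, and let $t$ be the value of $z_i$.
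\begin{enumerate}
\item Apply $S_v(21/20)$ with $v=(e_i+\one/\sqrt n)/\sqrt2$. This makes $z_i=41t/40$ and writes $t/(40\sqrt n)$ in every scratch coordinate.
\item Translate and apply (M2), so that scratch coordinate $l$ holds $\sigma(t-\tau_l)/(40\sqrt n)$.
\item Apply $S_v(21/20)$ with $v=(e_0+\beta/\|\beta\|)/\sqrt2$. Now $z_0=\sum_l\beta_l\sigma(t-\tau_l)/(1600\sqrt n\|\beta\|)$.
\item Clear the scratch coordinates. By Lemma \ref{lem:shear}, restore $z_i$ and add $\pm1600\sqrt n\|\beta\|z_0$ to $z_j$. Clear $z_0$.
\end{enumerate}
Each instruction is thus a composition of at most $C$ moves of magnitude $L^C$. Apply Lemma \ref{lem:sim}.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:table}]
(a) Let $\chi(u)=(\sigma(u+\eta)-\sigma(u))/\eta$. For $j=J-1,\dots,0$ perform $t\leftarrow t-2^j\chi(t-2^j)$. The argument of $\chi$ never lies in $(-\eta,0)$, so each step removes one binary digit exactly. What remains is the fractional part, which we subtract from a saved copy of $t$. Taking $\eta=1/p$ also gives division with remainder by a given integer $p$.

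(b) Put $p=\lfloor\frac12\log_2n\rfloor$, $Q=2^p$ and $\ell=\lceil\sqrt{N/(np)}\rceil$. Then $2Q\le n$ and $pQ\le n$. Pad the string and divide it into $n\ell$ words, each consisting of $\ell$ digits of $p$ bits. By (a), $C(1+\log N)$ instructions turn $i$ into its word index $i_1$, digit index $i_2$ and bit index $i_3$.

Encode a word with digits $\delta_0,\dots,\delta_{\ell-1}\in\{0,\dots,Q-1\}$ as
\[
\omega=\sum_{j<\ell}2\delta_j(2Q)^{-j}\in[2\delta_0,\,2\delta_0+1].
\]
The piecewise linear interpolant of $i_1\mapsto\omega$ has at most $n\ell$ knots, so $\ell$ instructions compute it. Let $\psi$ be piecewise linear with at most $2Q$ knots, and equal to $k$ on $[2k,2k+1]$ for $0\le k<Q$. Starting from $z=0$, perform for $j=0,\dots,\ell-1$
\[
\delta\leftarrow\psi(\omega),\qquad\omega\leftarrow2Q(\omega-2\delta),\qquad z\leftarrow z+\sigma(\delta-Q|i_2-j|).
\]
At the end $z=\delta_{i_2}$. The required bit is a function of the integer $pz+i_3\in\{0,\dots,pQ-1\}$, which one instruction interpolates. All coefficients and knots are at most $(nN)^C$.
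\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:holder}]
Here constants may also depend on $\alpha$ and $A$. Let $\gamma'\in(0,1]$ be fixed later. Let $J$ be the largest integer with $2^{Jd}\le\gamma'L^{q+2}\log L$, and put $\eta=2^{-2J\alpha}$. Scale and translate $\Log x$ into $[0,\frac12]^d$, add a shift $\zeta\in[0,\frac12)^d$, and call the result $z$. We regard $F$ as a function of $z$.

Call $z$ \emph{good} if every $2^Jz_i$ has fractional part at most $1-\eta$. Averaging over $\zeta$ shows that, for some shift, the bad points have $\mu$-measure at most $d\eta$. At a good point, $2^jz_i$ has fractional part at most $1-2^{-J}\eta$ for all $0\le j\le J$.

Set $g_{-1}=0$. On a dyadic cube $Q$ of side $2^{-j}$, with local coordinate $u=2^jz-\lfloor2^jz\rfloor$, define
\[
g_j=g_{j-1}+2^{-j\alpha}\sum_{|\nu|<\alpha}a_{Q,\nu}u^\nu .
\]
Here the $a_{Q,\nu}$ are the nearest integers to the coefficients of $2^{j\alpha}(T_Q-g_{j-1})$, and $T_Q$ is the Taylor polynomial of $F$ of degree $\lceil\alpha\rceil-1$ at a corner of $Q$. The Taylor and rounding errors give $|F-g_j|\le C2^{-j\alpha}$, with $C$ independent of $j$. Hence $|T_Q-g_{j-1}|\le C2^{-j\alpha}$ on $Q$. By equivalence of norms on polynomials, $|a_{Q,\nu}|\le C$.

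The coefficients of level $j$ therefore occupy a bounded number of strings of $2^{jd}$ bits. At good points, Lemma \ref{lem:table} computes $u$, the index of $Q$ and these coefficients exactly. Products of bounded numbers reduce to squares by $4uv=(u+v)^2-(u-v)^2$. After taking absolute values and rescaling, we use the identity \cite{yar17}
\[
t^2=t-\sum_{i\ge1}4^{-i}\phi^{\circ i}(t),\qquad\phi(t)=2\min\{t,1-t\},\quad t\in[0,1].
\]
Keeping $\lceil J\alpha\rceil$ terms evaluates each sum $\sum_\nu a_{Q,\nu}u^\nu$ to within $C2^{-J\alpha}$, in $CJ$ instructions. Add the levels with their weights $2^{-j\alpha}$ and clip the result to $[-A,A]$. The output is within $C2^{-J\alpha}$ of $F$ at good points, and hence also in $L^2(\mu)$.

Take $n=\lfloor(L/4)^q\rfloor$. The program has a bounded number of registers, magnitude $L^C$, and
\[
T\le C\sum_{j\le J}\sqrt{\frac{2^{jd}}{n\log n}}+CJ^2\le C\sqrt{\gamma'}L+C\log^2L
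\]
instructions, where $C$ does not depend on $\gamma'$. For small $\gamma'$ and large $L$, Lemma \ref{lem:prog} applies with $H=2^{J\alpha}$ and gives size at most $\gamma L\log L$. Since $2^{Jd}\asymp L^{q+2}\log L$, the error bound follows.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
Write $B=B_m$. For every $f$,
\begin{equation}\label{eq:trunc}
|\ec_B(f)^{1/2}-\ec(f)^{1/2}|\le\|Y-\pi_BY\|_{L^2(\rho)}\to0 .
\end{equation}
Taking infima over $f$ gives $\ec_B(f_B)\to\ec(f_\rho)$.

The variables $(f_B(x_i)-\pi_BY_i)^2$ lie in $[0,4B^2]$ and have mean at most $\ee Y^2$. Their variance is thus at most $4B^2\ee Y^2$. For each $\delta>0$, Bernstein's inequality gives a constant $c_1=c_1(\delta,\rho)>0$ with
\[
\mathbb P\{|\ec_{B,\dc}(f_B)-\ec_B(f_B)|>\delta\}\le2e^{-c_1m/B^2}.
\]
By \eqref{eq:new}, $B^2\log m/m\to0$, so these probabilities are summable. Hence $\ec_{B,\dc}(f_B)\to\ec(f_\rho)$ almost surely.

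Apply Lemma \ref{lem:dense} to $f_\rho$ and $\rho_\xx$. Since $L_m\to\infty$ and $K_m/L_m\to\infty$, the resulting function $g$ is admissible for all large $m$. By the strong law of large numbers, almost surely
\[
\limsup_m\ec_\dc(f_{\hat\theta_m})\le\ec(g)\le\ec(f_\rho)+\delta^2 .
\]
By the Borel--Cantelli lemma, the inequality of Lemma \ref{lem:oracle} holds almost surely for all large $m$. Its last term tends to zero by \eqref{eq:new}. Therefore $\limsup_m\ec_B(\hat f_m)\le\ec(f_\rho)+2\delta^2$ almost surely. Let $\delta\to0$ along a sequence and use \eqref{eq:trunc}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:sharp}]
If $K_m\asymp L_m\log L_m$ and $L_m\ge\log m$, then \eqref{eq:new} is equivalent to \eqref{eq:sharp}. Theorem \ref{thm:main} gives sufficiency.

For necessity, drop the index $m$ and assume only that $K\ge\gamma L\log L$ for some $\gamma>0$. Let $y=0$ and $x=\Exp(\xi e_1)$, with $\xi$ uniform on $[0,1]$. Put $t=2m\xi$. Let $N=2^J$ be the largest power of two not exceeding $\min\{2m,\gamma'L^{q+2}\log L\}$, where $\gamma'\in(0,1]$ is a small constant. For $0\le i<N$, let bit $i$ be $1$ exactly when no sample has $t\in[i,i+1)$. We build a program that detects these empty cells.

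First compute $t$, using $\lceil\log(2m)/\log L\rceil=o(L)$ multiplications by factors at most $L$. Apply Lemma \ref{lem:table}(a) with $\eta=1/4$, then Lemma \ref{lem:table}(b), and call the result $\beta$. It equals bit $\lfloor t\rfloor$ whenever $t<N$ and $t-\lfloor t\rfloor\le3/4$.

Next, starting from $t'=t$, perform $t'\leftarrow|t'-2^j|$ for $j=J-1,\dots,0,-1$. The result is $\frac12-\operatorname{dist}(t,\mathbb Z)$ if $t\le N$, and exceeds $\frac12$ if $t>N$. Let $\chi$ be the piecewise linear function of $t'$ that is $1$ for $t'\le1/8$, is $0$ for $t'\ge1/4$, and is linear in between. Output
\[
g=\min\{\beta,\chi\}=\chi-\sigma(\chi-\beta).
\]
Wherever $\chi>0$, the value $\beta$ is the correct bit. Hence $g\le0$ at every sample point, and $g=1$ on the middle quarter of each empty cell $[i,i+1)$ with $i<N$.

The program has order $\lfloor(L/4)^q\rfloor$, magnitude $L^C$ and at most $C\sqrt{\gamma'}L+o(L)$ instructions. Put $H=\min\{B,m\}$, so $\log H\le L$. For small $\gamma'$ and large $m$, Lemma \ref{lem:prog} gives a network of size at most $\gamma L\log L$ that vanishes at every sample point and is at least $H$ on those middle quarters. It has zero empirical risk. It depends on the data only through a finite bit string, so it can be chosen measurably. For the finitely many remaining $m$, use the zero network.

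Let $Z\le N$ be the number of empty cells. Since $\ee Z=N(1-\frac1{2m})^m\ge N/2$, we have $Z\ge N/4$ with probability at least $1/3$. On this event the excess risk of the truncated network is at least
\[
\frac{H^2Z}{8m}\ge\frac{\min\{B,m\}^2\,\min\{2m,\gamma'L^{q+2}\log L\}}{64m}.
\]
If \eqref{eq:sharp} fails, this is bounded away from zero along a subsequence.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:rate}]
Here $\ec_B=\ec$ and $f_B=f_\rho$. For large $m$, Lemma \ref{lem:holder} gives a parameter $\theta^*$ that does not depend on the data, is admissible, and satisfies
\[
\|f_{\theta^*}-f_\rho\|^2_{L^2(\rho_\xx)}\le C(L_m^{q+2}\log L_m)^{-2\alpha/d}.
\]
By Lemma \ref{lem:oracle} and the definition of the ERM, with probability at least $1-m^{-2}$,
\[
\ec(\hat f_m)-\ec(f_\rho)-2\big[\ec_\dc(f_{\theta^*})-\ec_\dc(f_\rho)\big]\le\frac{CW_m(K_m+\log m)}m .
\]
The left side never exceeds $12B^2$. Also $\log m\le CK_m$ and $W_mK_m\asymp L_m^{q+2}\log L_m$. Taking expectations gives
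\[
\ee\big[\ec(\hat f_m)-\ec(f_\rho)\big]\le C(L_m^{q+2}\log L_m)^{-2\alpha/d}+\frac{CL_m^{q+2}\log L_m}{m}+\frac{12B^2}{m^2}\le Cm^{-2\alpha/(2\alpha+d)}.
\]
Small $m$ are absorbed into $C$, because the excess risk is at most $4B^2$.
\end{proof}

\end{document}
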